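# Discovering modules in polynomial time from one example per task

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that finds the modules behind a family of tasks can solve combinations it has never seen. For teachers given by linear hypernetworks, the modules are known to be identifiable when the training tasks are connected and each is fitted exactly on infinitely many examples. It has remained open whether they can be found efficiently, or from small datasets. We show that they can. For Gaussian inputs and non-degenerate ReLU teachers, a polynomial-time algorithm recovers the modules from two noisy examples per task and generalizes to every combination of them. For nonnegative task codes, under one further rank condition, one example per task suffices, so the data need no task labels. The codes, their distribution and the size of the teacher are all unknown. The cost is governed by a spectral gap that quantifies connected support. For full-rank teachers, polynomial sample complexity is possible if and only if this gap is at least inverse polynomial. For teachers of any depth with a full-rank modular first layer, four examples per task suffice to learn linear maps that carry the first layer of any one task to that of every other.

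## 1 Introduction

The appeal of modularity is economy. A few reusable parts describe exponentially many tasks, so a learner should be able to pool scattered experience and then solve combinations it has never met. The obstacle is that the parts are hidden. The learner sees inputs and outputs, without being told which parts produced them.

Schug et al. (2024) made this problem precise with a teacher whose weights are linear combinations of $M$ modules. They proved that if the training tasks cover and connect the modules, then every student of the right size with zero population loss generalizes compositionally. Their theorem assumes that each training task is known on the whole input space, and it gives no way to find such a student. Their discussion raises both issues: the amount of data needed in practice seemed to grow badly with $M$, and nothing guaranteed that training would reach the modular solution.

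We ask whether module discovery is tractable, and how much of each task must be seen. A task network with $n$ inputs and $h$ neurons has $nh$ weights, so learning the tasks separately takes on the order of $nh$ examples for each. We show that one or two are enough. Our contributions are these:

- We give a polynomial-time algorithm that identifies the modules and generalizes to all compositions from **two** noisy examples per task, or from **one** when the codes are nonnegative (Theorem 1). It covers randomly perturbed teachers with far more neurons than inputs.
- We turn connected support into a spectral gap. For full-rank teachers, this gap decides whether polynomially many examples suffice, for any learner and any number of examples per task (Theorem 2).
- We identify the composition rule of the first layer in teachers of any depth. When the later layers are shared, this reduces compositional generalization to learning a single task (Theorem 3).

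## 2 Methods

**Compositionality.** A task is specified by a hidden code $z\in\mathbb R^M$, where $M\ge2$. Training codes come from an unknown distribution $\mathcal P$ and satisfy $1/B\le|z|\le1$, where $B\ge 1$ is a conditioning parameter. They may be sparse or dense, discrete or continuous. Test codes are arbitrary.

**Modular architectures.** A linear hypernetwork assigns to neuron $i$ the weight vector $w_i=\Theta_i z$, where $\Theta_i\in\mathbb R^{n\times M}$. Module $m$ consists of the $m$-th columns of $\Theta_1,\dots,\Theta_h$. We write $W(z)$ for the matrix with rows $w_i^\top$.

**Meta-learning.** Each training task draws a fresh $z\sim\mathcal P$ and reveals a fixed number of independent examples
$$x\sim\mathcal N(0,I_n),\qquad y=f_z(x)+\xi .$$
The noise is independent of everything else, with $\mathbb E\xi=0$ and $\mathbb E\xi^4\le B^4$. With one example per task, the data are simply i.i.d. pairs $(x,y)$.

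**Notation.** Norms are Euclidean or Frobenius unless marked otherwise. We write $P_U$ for the orthogonal projector onto $U$, $A^\dagger$ for the pseudoinverse, and $p^k$ for $p^{\otimes k}$. We put $p\wedge q=(p\otimes q-q\otimes p)/\sqrt2$, so that $|p\wedge q|^2=|p|^2|q|^2-\langle p,q\rangle^2$. A positive lower bound on all singular values of a matrix includes full column rank.

## 3 Theory

Our guarantees rest on three conditions:

1. The inputs are Gaussian.
2. The task distribution is *connected*, in a quantitative sense.
3. The teacher is *regular*, meaning that its neurons can be told apart.

This section explains the last two and states the results informally. Formal statements and proofs are in Appendix A.

### 3.1 Multi-task teacher-student setup

With $\psi$ the ReLU and $h\ge3$, the teacher is
$$f_z(x)=\sum_{i=1}^h a_i\,\psi(x^\top\Theta_i z),\qquad a_i\in\{-1,1\}. \tag{1}$$
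Other nonzero readouts can be absorbed into the $\Theta_i$. Put $L=\sum_i a_i\Theta_i$. Let $V_i$ be the column space of $\Theta_i$, let $V_0$ be that of $L$, and write $P_i=P_{V_i}$.

**Definition 3.1 (Regular teacher).** The teacher is *$(k,B)$-regular* if:

- **(R1)** $\|\Theta_i\|_{\rm op}\le B$ and $\sigma_{\min}[\,L\ \ \Theta_i\ \ \Theta_j\,]\ge1/B$ for all $i\ne j$.
- **(R2)** $\|\sum_{i=1}^h t_i\|\ge\max_i\|t_i\|/B$ for all symmetric tensors $t_i\in\mathrm{Sym}^kV_i$.

For learning from one example we also use:

- **(R3)** $\|\sum_ic_i\Theta_i\|\ge|c|/B$ for all $c\in\mathbb R^h$.

We call a teacher *full-rank* if $[\Theta_1\cdots\Theta_h]$ has full column rank. Such a teacher satisfies all three conditions with $k=1$.

Larger $k$ allows $hM\gg n$. Suppose $M\le n^{1-\alpha}$ and $h\le n^c$ for constants $\alpha,c>0$. Then an inverse-polynomial random perturbation makes any bounded teacher regular, with constant $k$ and polynomial $B$. It also gives (R3) if $h\le nM$ (Lemma 12).

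### 3.2 Identification & compositional generalization

Consider two modules and the training codes $e_1$ and $e_2$. Both codes are eigenvectors of every diagonal matrix. This reflects a real ambiguity, since the neurons of one module can be relabelled without touching the other. Now add a code in the direction $e_1+e_2$. The only matrices that have all three codes as eigenvectors are the multiples of the identity. Our definition measures how robustly this holds.

**Definition 3.2 (Connectivity).** For a random vector $\zeta$ in a Euclidean space $S$ of dimension at least two, let
$$\mathrm{gap}(\zeta;S)=\min\big\{\mathbb E|\zeta\wedge A\zeta|^2:\ A\in\mathrm{End}(S),\ \operatorname{tr}A=0,\ \|A\|=1\big\}.$$
The *connectivity* of $\mathcal P$ is $\lambda_1=\mathrm{gap}(z;\mathbb R^M)$. When it is positive, the connectivity at order $k$ is
$$\lambda_k=\min\{\lambda_1,\mathrm{gap}(z^k;S_k)\},\qquad S_k=\mathrm{span}\{z^k:z\in\operatorname{supp}\mathcal P\}.$$

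For mixtures of the continuous task families of Schug et al., compositional and connected support gives $\lambda_k>0$ for every $k$. A chain of $M-1$ such families, each mixing two modules according to a fixed law, already has $\lambda_k=\Omega(M^{-k-3})$. Suitable binary codes satisfy the same bound (Lemma 11).

**Theorem 1 (Compositional generalization, informal).** *Suppose the teacher is $(k,B)$-regular and $\lambda_k\ge\lambda$. There is an algorithm that uses two examples per task, with time and number of tasks*
$$(knB)^{O(k)}\,\mathrm{poly}(1/\lambda,1/\varepsilon),$$
*and returns a linear hypernetwork $\hat f$ with $M$ modules. With high probability there is an invertible matrix $F$ such that*
$$|\hat f_{Fz}(x)-f_z(x)|\le\varepsilon|z||x|\qquad\text{for all }z\in\mathbb R^M,\ x\in\mathbb R^n .$$
*The modules are recovered up to $F$ and the order and signs of the neurons. If the training codes are nonnegative and (R3) holds, one example per task suffices.*

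The algorithm is told neither $h$ nor $M$. The code of a new task is inferred by averaging, with error of order $\sqrt{M/N}$ from $N$ demonstrations, relative to the scale of the labels.

The main difficulty is that the moments of the data average over an unknown, possibly continuous distribution of weights. They need not have low rank, and the readouts give their terms mixed signs. We therefore look for the matrices $X$ that have every $w_i(z)^k$ as an eigenvector. This turns out to be a *linear* condition on one observable tensor. Connectivity forces its solution space to have exactly one dimension per neuron, which reveals the spaces $V_i$. We then align these spaces using $y^2$. The odd part of $f_z^2$ multiplies each neuron by the linear function $x^\top Lz$, so a single example relates that neuron to a reference vector $Lz$ common to all neurons.

Some dependence on connectivity is unavoidable.

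**Theorem 2 (Necessity of connectivity, informal).** *For unit-norm codes and noisy labels, full-rank teachers can be identified from polynomially many examples if and only if $\lambda_1\ge1/\mathrm{poly}(M)$. The lower bound holds for every learner, for any number of examples per task, and even when the codes are revealed.*

Thus, for this class, any training distribution that permits identification from polynomially many examples also permits it in polynomial time from two examples per task.

### 3.3 Teachers of any depth

Now let $f_z(x)=g_z(W(z)x)$, where the *head* $g_z:\mathbb R^h\to\mathbb R$ is unknown. It may be a deep network with any activations and biases, and it may depend on $z$ in any way.

**Theorem 3 (Linear identification at any depth, informal).** *Suppose the first layer is full-rank and well conditioned, $\lambda_1$ is at least inverse polynomial, and every direction of the first layer affects the label at bounded Hermite degree. From four examples per task, one can learn in polynomial time a linear space $\mathcal C$ of matrices such that, for every $z_0\neq0$,*
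$$\{W(z):z\in\mathbb R^M\}=\{W(z_0)X^\top:X\in\mathcal C\}.$$
*If the head is shared across tasks, every task is therefore of the form $x\mapsto f_{z_0}(X^\top x)$ with $X\in\mathcal C$.*

Learning even one deep network from Gaussian inputs is hard under cryptographic assumptions (Daniely et al., 2023). With a shared head, Theorem 3 shows that passing from one task to the whole family adds only polynomial cost.

## 4 Related work & Discussion

The model and the notion of connected support are due to Schug et al. (2024), who build on the compositional support of Wiedemer et al. (2023). Redhardt et al. (2025) show that connected support is needed for any student and that small multilayer perceptrons can approximate these teachers. They also observe empirically that a sub-exponential number of tasks suffices. Our lower bound is a quantitative, basis-free form of the neuron-swapping counterexample of Schug et al. Related theory treats identification of sparsely used features (Lachapelle et al., 2023) and compositional learning in linear networks (Jarvis et al., 2023; Rydel, 2026). To our knowledge, Theorem 1 is the first polynomial-time guarantee for discovering the modules of a nonlinear hypernetwork with hidden codes.

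Squared labels, and products of labels from one task, are established tools in linear meta-learning (Tripuraneni et al., 2021; Kong et al., 2020). Work on nonlinear tasks with few examples studies a shared representation of the input (Gulluk et al., 2021; Aliakbarpour et al., 2024). In our setting the shared input subspace is $V_1+\dots+V_h$. It does not determine the modules, and it is typically all of $\mathbb R^n$ once $hM\ge n$.

Recovering a single network from its Hermite tensors goes back to Janzamin et al. (2015) and Ge et al. (2018). Awasthi et al. (2021) treat smoothed networks of polynomial width. Recent algorithms remove conditioning assumptions when the readouts are positive (Diakonikolas et al., 2026; Zheng, 2026). All of these need many examples of one fixed network.

The solution space used in Appendix A.2 is the center of a symmetric tensor in the sense of Harrison (1975); see also Huang et al. (2020). Splitting it with a random element is a standard device. Lifting subspaces to tensor powers and then decomposing them follows Garg et al. (2020) and Chandra et al. (2024). What we add is the control of this decomposition by the connectivity of an arbitrary task distribution, the alignment of neurons from single examples, and the extension to unknown heads.

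Several questions remain open. Our algorithms are spectral, and we do not prove that gradient descent on the meta-learning objective succeeds. The polynomials have large degree, and we report no experiments. We assume Gaussian inputs and stronger non-degeneracy than the identifiability theorem of Schug et al. For $k>1$ our upper bound uses $\lambda_k$, which can vanish for discrete codes even when $\lambda_1>0$. Finally, Theorem 3 does not identify modules in the later layers or provide an efficient procedure for inferring new codes.

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman (2024). Metalearning with very few samples per task. arXiv:2312.13978.
- P. Awasthi, A. Tang, A. Vijayaraghavan (2021). Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209.
- A. Bhaskara, E. Evert, A. Guo, T. Sinha, V. Srinivas, A. Vijayaraghavan (2024). New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. arXiv:2405.01517, corrected six-author version.
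- P. Chandra, A. Garg, N. Kayal, K. Mittal, T. Sinha (2024). Learning arithmetic formulas in the presence of noise. ITCS.
- A. Daniely, N. Srebro, G. Vardi (2023). Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426.
- I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- A. Garg, N. Kayal, C. Saha (2020). Learning sums of powers of low-degree polynomials in the non-degenerate case. FOCS.
- R. Ge, J. Lee, T. Ma (2018). Learning one-hidden-layer neural networks with landscape design. ICLR.
- H. Gulluk, Y. Sun, S. Oymak, M. Fazel (2021). Sample efficient subspace-based representations for nonlinear meta-learning. arXiv:2102.07206.
- D. Harrison (1975). A Grothendieck ring of higher degree forms. J. Algebra 35.
- H.-L. Huang, H. Lu, Y. Ye, C. Zhang (2020). On centers and direct sum decompositions of higher degree forms. arXiv:2009.12014.
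- M. Janzamin, H. Sedghi, A. Anandkumar (2015). Beating the perils of non-convexity. arXiv:1506.08473.
- D. Jarvis, R. Klein, B. Rosman, A. Saxe (2023). On the specialization of neural modules. ICLR.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh (2020). Meta-learning for mixed linear regression. ICML.
- S. Lachapelle et al. (2023). Synergies between disentanglement and sparsity. ICML.
- F. Redhardt, Y. Akram, S. Schug (2025). Scaling can lead to compositional generalization. arXiv:2507.07207.
- H. Rydel (2026). A spectral theory of compositional learning. arXiv:2609.33708.
- S. Schug, S. Kobayashi, Y. Akram, M. Wołczyk, A. Proca, J. von Oswald, R. Pascanu, J. Sacramento, A. Steger (2024). Discovering modular solutions that generalize compositionally. ICLR; arXiv:2312.15001.
- N. Tripuraneni, C. Jin, M. Jordan (2021). Provable meta-learning of linear representations. arXiv:2002.11684.
- P.-Å. Wedin (1973). Perturbation theory for pseudo-inverses. BIT 13.
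- T. Wiedemer, P. Mayilvahanan, M. Bethge, W. Brendel (2023). Compositional generalization from first principles. NeurIPS.
- Z. Zheng (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

# Appendix

## A Theoretical results

### A.1 Rigidity, stability and Gaussian moments

The first lemma is the form in which connectivity enters the algorithms.

**Lemma 4.** *Let $|\zeta|\le1$ and $\mathrm{gap}(\zeta;S)\ge\lambda$.*

1. *$\mathbb E\,\zeta\zeta^\top\succeq\mathbb E\,|\zeta|^2\zeta\zeta^\top\succeq\lambda I_S$.*
2. *If $J:S\to\mathbb R^d$ has singular values in $[1/\beta,\beta]$, then every linear $Y:S\to\mathbb R^d$ satisfies*
$$\mathbb E|J\zeta\wedge Y\zeta|^2\ge\lambda\beta^{-6}\min_c\|Y-cJ\|^2 .$$

*Proof.* Given a unit vector $u$, choose a unit vector $u'\perp u$ and put $A=u'u^\top$. This matrix is traceless, has norm one, and satisfies $|\zeta\wedge A\zeta|\le|\zeta||u^\top\zeta|$. This proves part 1.

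For part 2, write $Y=JA+Y'$, with the range of $Y'$ orthogonal to that of $J$. The tensors $J\zeta\wedge JA\zeta$ and $J\zeta\wedge Y'\zeta$ are orthogonal, so
$$|J\zeta\wedge Y\zeta|^2\ge\beta^{-4}|\zeta\wedge A\zeta|^2+\beta^{-2}|\zeta|^2|Y'\zeta|^2 .$$
Choose $c$ to make $A-cI$ traceless. The expectation of the right side is at least $\lambda\beta^{-4}\|A-cI\|^2+\lambda\beta^{-2}\|Y'\|^2$. Finally, $\|Y-cJ\|^2\le\beta^2\|A-cI\|^2+\|Y'\|^2$. ∎

**Conventions.** Our algorithms receive $n,k,B$ and $\lambda,\varepsilon,\delta\in(0,1)$. Time counts real arithmetic operations, with standard linear algebra carried out to inverse-polynomial accuracy. We write $a\lesssim b$ if
$$a\le (knB)^{Ck}(\lambda\delta)^{-C}\,b$$
for an absolute constant $C$. Regularity implies $M\le n$ and $h\le n^k$, so all dimensions below are $\lesssim1$.

A matrix is *gapped* if all its nonzero singular values are $\gtrsim1$ and $\lesssim1$. We use the same word for linear maps and for positive semidefinite quadratic forms.

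Each algorithm starts from a fixed list of *raw moments*. These are expectations of per-task statistics with $\lesssim1$ entries, each with second moment $\lesssim1$. By Chebyshev's inequality, $\lesssim\eta^{-2}$ tasks determine them to error $\eta$ with probability $1-\delta/2$. We work on this event.

A tensor of norm $\lesssim1$ is *estimable* if it can be computed from these estimates to error $\lesssim\eta$, in time $\lesssim\mathrm{poly}(1/\eta)$, whenever $\eta$ is below a threshold $\gtrsim1$.

**Lemma 5.** *Sums, products and contractions of estimable tensors are estimable. So are reciprocals and square roots of estimable numbers $\gtrsim1$. If $A$ is estimable and gapped, its rank can be computed, and $A^\dagger$ and the projectors onto its range and kernel are estimable. If the kernel is a line, a unit vector spanning it is estimable up to sign.*

*Proof.* The first operations have Lipschitz constants $\lesssim1$ near their arguments.

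For the others, discard the singular values of the estimate that lie below half the known lower bound on the nonzero singular values of $A$. By Weyl's inequality, the resulting matrix $\hat A$ has the rank of $A$ and satisfies $\|\hat A-A\|\lesssim\eta$. For matrices of equal rank, Wedin (1973) gives
$$\|\hat A^\dagger-A^\dagger\|_{\rm op}\le3\|\hat A^\dagger\|_{\rm op}\|A^\dagger\|_{\rm op}\|\hat A-A\|_{\rm op}.$$
The projectors are $AA^\dagger$ and $I-A^\dagger A$. Nearby rank-one projectors have nearby unit generators, up to sign. ∎

We nest these operations only a bounded number of times. It therefore suffices to describe each algorithm on exact moments and to check that the matrices it decomposes are gapped.

**Hermite tensors.** Define $H_m(x)\in(\mathbb R^n)^{\otimes m}$ as the symmetric tensors with $e^{t^\top x-|t|^2/2}=\sum_m\langle H_m(x),t^m\rangle/m!$. Gaussian integration by parts gives, for even $m\ge2$,
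$$\mathbb E\big[|w^\top x|\,H_m(x)\big]=\gamma_m|w|^{1-m}w^m,\qquad \gamma_m=\sqrt{2/\pi}\,(-1)^{m/2-1}(m-3)!!, \tag{2}$$
where $(-1)!!=1$. The three-term recurrence reads
$$(v^\top x)H_{m+1}(x)=H_{m+2}(x)[v]+\sum_{s=1}^{m+1}\mathrm{ins}_s(v,H_m(x)). \tag{3}$$
Here $[v]$ contracts one slot with $v$, and $\mathrm{ins}_s$ inserts $v$ as slot $s$.

For the teacher (1), write $v=Lz$. Then
$$f_z(x)=\tfrac12\big(e_z(x)+v^\top x\big),\qquad e_z(x)=\sum_ia_i|w_i^\top x|, \tag{4}$$
and $e_z$ is even. Our raw moments for this teacher are the expectations of
$$yH_{4k}(x),\qquad y^2H_{2k+5}(x),$$
and, when a second example $(x',y')$ is available, of
$$yy'\,x\otimes x',\qquad yy'\,H_{2k}(x)\otimes H_{2k}(x'),\qquad y^2y'\,H_{2k+5}(x)\otimes x'.$$
The required second-moment bounds follow from $|f_z(x)|\le hB|x|$ and the assumptions on the noise.

### A.2 Multi-task identification of the neurons

Assume that the teacher is $(k,B)$-regular and $\lambda_k\ge\lambda$. Let $J_i$ be the restriction of $\Theta_i^{\otimes k}$ to $S_k$. Its singular values lie in $[B^{-k},B^k]$. Let $R_i$ be its range. By (R2), the sum $R=\bigoplus_iR_i$ is direct.

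Define $\Pi_i$ to be the identity on $R_i$, and zero on $R^\perp$ and on every $R_j$ with $j\ne i$. Then $\|\Pi_i\|_{\rm op}\le B$ and $\sum_i\Pi_i=P_R$. Moreover,
$$\Pi_i\,w_j^k=\mathbf 1_{i=j}\,w_j^k\qquad\text{for all }z\in\operatorname{supp}\mathcal P. \tag{5}$$

**Theorem 6.** *From one example per task, with probability $1-\delta/2$ over the algorithm's own randomness, $h$, $M$ and the signs $a_i$ can be computed, and $\Pi_i$ and $P_i$ are estimable for $1\le i\le h$, up to a common reordering of the neurons.*

*Proof.* Put $\omega_i=(w_i/|w_i|)^k$, a unit vector in $\mathbb R^{n^k}$. By (2) and (4),
$$T:=\frac2{\gamma_{4k}}\mathbb E[yH_{4k}(x)]=\sum_ia_i\,\mathbb E\big[|w_i|\,\omega_i^{\otimes4}\big].$$

**Step 1: the space $R$.** Contracting two copies of $\omega_i$ in $T$ gives
$$G=\sum_ia_iG_i,\qquad G_i=\mathbb E\big[|w_i|\,\omega_i\omega_i^\top\big].$$
By Lemma 4(1), $G_i$ is gapped with range $R_i$. For $p\in R$, condition (R2) gives
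$$|Gp|\ge\max_i|G_ip|/B\gtrsim\max_i|P_{R_i}p|.$$
We also have $|p|^2=\sum_i\langle P_{R_i}p,\Pi_ip\rangle\le hB|p|\max_i|P_{R_i}p|$. Hence $|Gp|\gtrsim|p|$. Since $G$ is symmetric and vanishes on $R^\perp$, it is gapped with range $R$. So $P_R$ is estimable.

**Step 2: the span of the $\Pi_i$.** For an $n^k\times n^k$ matrix $X$, define
$$\Psi(X)=\sum_ja_j\,\mathbb E\big[|w_j|\,(\omega_j\wedge X\omega_j)\otimes\omega_j\otimes\omega_j\big].$$
The linear map $\Psi$ depends linearly on $T$, so it is estimable. We claim that
$$X\longmapsto(\Psi(X),\,X-XP_R)$$
is gapped with kernel $\mathcal Z=\mathrm{span}\{\Pi_1,\dots,\Pi_h\}$.

By (5), the kernel contains $\mathcal Z$. Since $\Psi(X)=\Psi(XP_R)$, it remains to prove $\|\Psi(X)\|\gtrsim\|X\|$ when $X=XP_R$ and $X\perp\mathcal Z$. Set
$$\mathcal E_i=\mathbb E\big[|w_i|\,|\omega_i\wedge X\omega_i|^2\big].$$

Consider the linear functional $t\otimes p\otimes q\mapsto\langle t,\Pi_ip\wedge Xq\rangle$, which has norm $\lesssim\|X\|$. By (5), its value on $\Psi(X)$ is $a_i\mathcal E_i$. Therefore
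$$\mathcal E_i\lesssim\|X\|\,\|\Psi(X)\| .$$

In the other direction, apply Lemma 4(2) with $\zeta=z^k$, $J=J_i$ and $Y=XJ_i$. It gives a scalar $c_i$ with
$$\mathcal E_i\gtrsim\|(X-c_iI)J_i\|^2\gtrsim\|(X-c_iI)\Pi_i\|^2,$$
where we used $\Pi_i=J_iJ_i^\dagger\Pi_i$. Since $\sum_i(X-c_iI)\Pi_i=X-\sum_ic_i\Pi_i$ and $X\perp\mathcal Z$,
$$\|X\|^2\le\Big\|X-\sum_ic_i\Pi_i\Big\|^2\lesssim\sum_i\mathcal E_i\lesssim\|X\|\,\|\Psi(X)\| .$$
This proves the claim. Thus $P_{\mathcal Z}$ is estimable and $h=\dim\mathcal Z$ is known.

**Step 3: the individual $\Pi_i$.** Draw a standard Gaussian matrix $\Xi$ and put
$$X=P_{\mathcal Z}\Xi=\sum_{i=1}^h\mu_i\Pi_i .$$
Also set $\mu_0=0$ and $\Pi_0=I-P_R$.

For $i\ge1$ and $j\ne i$, the difference $\mu_i-\mu_j$ is a linear functional on $\mathcal Z$ that takes the value $1$ at $\Pi_i$. It is therefore Gaussian with standard deviation at least $1/\|\Pi_i\|\gtrsim1$. By a union bound, with probability $1-\delta/2$ we have $\|\Xi\|\lesssim1$, and $\mu_0,\dots,\mu_h$ are separated by a known $\Delta\gtrsim1$. In that case $X$ is estimable. Call its estimate $\hat X$.

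The resolvent
$$(tI-X)^{-1}=\sum_{i=0}^h\frac{\Pi_i}{t-\mu_i}$$
has norm $\lesssim1/\min_i|t-\mu_i|$. Hence every eigenvalue of $\hat X$ lies within $\lesssim\eta$ of some $\mu_i$. On the circle $|t-\mu_i|=\Delta/2$, the resolvents of $X$ and $\hat X$ differ by $\lesssim\eta$. Integrating over this circle shows that the spectral projector of $\hat X$ for the enclosed eigenvalues is within $\lesssim\eta$ of $\Pi_i$. In particular, the circle encloses an eigenvalue for each $i\ge1$.

The algorithm clusters the eigenvalues of $\hat X$, drops any cluster at zero, and returns the spectral projectors of the remaining clusters.

**Step 4: signs and subspaces.** We have $\Pi_iG=a_iG_i$ and $\operatorname{tr}G_i=\mathbb E|w_i|\ge B^{-2}$, which reveals $a_i$. Contracting $k-1$ pairs of slots of $G_i$ gives $\mathbb E[w_iw_i^\top/|w_i|]$. By Lemma 4(1), this matrix is gapped with range $V_i$. This yields $P_i$ and $M$. ∎

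### A.3 Failure under weak connectivity

Say that a learner *locates* a teacher if, with probability at least $2/3$, it outputs projectors $\hat P_i$ with $\|\hat P_i-P_i\|_{\rm op}<1/3$ for $1\le i\le h$, after reordering. This asks for less than identification of the modules.

**Theorem 7.** *Let $\mathcal P$ be supported on the unit sphere, and let $\sigma$ be the least eigenvalue of $\Sigma=\mathbb E zz^\top$. Take $h=3$, $n=3M+1$ and standard Gaussian noise. Suppose a learner receives $N$ examples in total, grouped into tasks in any way fixed in advance, together with their codes. Suppose it locates every teacher for which $[\Theta_1\ \Theta_2\ \Theta_3]$ has singular values in $[1/\beta,\beta]$.*

1. *If $\beta\ge2$, then $N\ge4/(9\sigma)$.*
2. *If $\sigma>0$ and $\beta\ge2/\sqrt\sigma$, then $N\ge\sigma^2/(72M^3\lambda_1)$.*

*A zero denominator means that no finite $N$ suffices.*

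If $\mathrm{poly}(M,\beta)$ examples suffice for all $\beta$, part 1 gives $1/\sigma\le\mathrm{poly}(M)$. Part 2 then gives $1/\lambda_1\le\mathrm{poly}(M)$. Together with Theorem 8(a) and Lemma 12(1), this proves Theorem 2.

*Proof.* Suppose two teachers $f,f'$ satisfy $\|P_1'-P_j\|_{\rm op}\ge2/3$ for $j=1,2,3$. No output locates both, so their data distributions have total variation distance at least $1/3$. The Kullback–Leibler divergence between these distributions is $\frac N2\mathbb E(f_z(x)-f'_z(x))^2$. Pinsker's inequality gives
$$N\,\mathbb E(f_z(x)-f'_z(x))^2\ge4/9. \tag{6}$$

Write $\mathbb R^n=(\mathbb R^M)^3\times\mathbb R$. Let $f$ have all $a_i=1$, with $\Theta_i$ the inclusion of the $i$-th factor.

**Part 1.** Let $u$ be a unit eigenvector of $\Sigma$ for $\sigma$. Define $f'$ by changing only the first neuron, to $\Theta_1'z=(z,0,0,u^\top z)$. The singular values of this teacher lie in $[1,\sqrt2]$. The unit vector $(u,0,0,1)/\sqrt2\in V_1'$ has distance at least $1/\sqrt2$ from every $V_j$. Also $\mathbb E(f_z-f_z')^2\le\sigma$. Now apply (6).

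**Part 2.** We may assume $\lambda_1\le\sigma/4$, since otherwise part 1 is stronger. Let $A$ attain the minimum that defines $\lambda_1$, and put $c(z)=z^\top Az$. Then $\mathbb E|Az-c(z)z|^2=\lambda_1$.

The least-squares linear predictor of $c(z)z$ from $z$ is $A_0=\mathbb E[c(z)zz^\top]\Sigma^{-1}$. By Pythagoras,
$$\mathbb E|A_0z-c(z)z|^2\le\lambda_1,\qquad\|A-A_0\|^2\le\lambda_1/\sigma\le1/4 .$$
The matrix $\tilde A=\Sigma^{-1/2}A_0\Sigma^{1/2}$ is symmetric. For every real $t$,
$$\|\tilde A-tI\|\ge\sqrt\sigma\,\|A_0-tI\|\ge\sqrt\sigma/2 .$$
Its spectrum thus has diameter at least $\sqrt{\sigma/M}$. Some two consecutive eigenvalues therefore differ by $\Delta\ge\sqrt\sigma M^{-3/2}$.

Let $E$ be the spectral projector below this gap, and let $Q=\Sigma^{1/2}E\Sigma^{-1/2}$. Then $Q$ is a nontrivial idempotent, and both $Q$ and $I-Q$ have operator norm at most $\sigma^{-1/2}$. Every real number is at distance at least $\Delta/2$ from all eigenvalues on one side of the gap. With $r(z)=\min\{|Qz|,|z-Qz|\}$, this gives
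$$\tfrac\Delta2\,r(z)\le|(\tilde A-c(z)I)\Sigma^{-1/2}z|\le\sigma^{-1/2}|A_0z-c(z)z| .$$
Hence $\mathbb E\,r(z)^2\le4M^3\lambda_1/\sigma^2$.

Define $f'$ by exchanging the first two neurons on $\ker Q$:
$$\Theta_1'z=(Qz,\,z-Qz,\,0,\,0),\qquad\Theta_2'z=(z-Qz,\,Qz,\,0,\,0),\qquad \Theta_3'=\Theta_3 .$$
The matrix $\begin{pmatrix}Q&I-Q\\I-Q&Q\end{pmatrix}$ is its own inverse and has operator norm at most $2/\sqrt\sigma$. So this teacher is admissible. The space $V_1'$ contains a nonzero vector of $V_1$ and one of $V_2$, so $\|P_1'-P_j\|_{\rm op}=1$ for $j=1,2,3$.

For each $z$, matching the first two neurons in the better of the two orders moves each weight vector by $\sqrt2\,r(z)$. Therefore
$$\mathbb E(f_z-f'_z)^2\le8\,\mathbb E\,r(z)^2\le32M^3\lambda_1/\sigma^2,$$
and (6) finishes the proof. ∎

### A.4 Compositional generalization

We now state the formal version of Theorem 1.

**Theorem 8.** *Let the teacher be $(k,B)$-regular and let $\lambda_k\ge\lambda$. Assume either*

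- **(a)** *two examples per task, or*
- **(b)** *one example per task, nonnegative training codes, and (R3).*

*There is an algorithm with time and number of tasks $(knB)^{O(k)}(\lambda\varepsilon\delta)^{-O(1)}$ that, with probability $1-\delta$, returns the following objects.*

1. *The readouts $a_i$ and matrices $\hat\Theta_1,\dots,\hat\Theta_h\in\mathbb R^{n\times M}$ such that, after reordering,*
$$\sum_i\|\hat\Theta_iF-s_i\Theta_i\|\le\varepsilon$$
*for some signs $s_i$ and some $F\in\mathbb R^{M\times M}$ with $\sigma_{\min}(F)\ge1/(2B)$. In case (b), all $s_i=1$.*
2. *A ReLU linear hypernetwork $\hat f$ with $M$ modules, of width $h+2$ in case (a) and $h$ in case (b), such that $|\hat f_{Fz}(x)-f_z(x)|\le\varepsilon|z||x|$ for all $z$ and $x$.*
3. *A matrix $O\in\mathbb R^{n\times M}$ with the following property. Given $N$ fresh examples of any task $z\in\mathbb R^M$, the code $\hat z=\frac2N\sum_jy_jO^\top x_j$ satisfies*
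$$\mathbb E|\hat z-Fz|^2\le4(M+1)(\mathbb Ey^4)^{1/2}/N .$$

We use $v=Lz$ as the student's code. The matrices $Y_i=\Theta_iL^\dagger$ satisfy
$$Y_iv=w_i,\qquad\sum_ia_iY_i=P_0,$$
and our aim is to estimate them. The next lemma extracts the needed information from a single example.

Write $P_i^\perp=I-P_i$. Split $2k+5$ tensor slots into groups of sizes $k,k,4,1$, and define the estimable linear map
$$\mathcal J_i(p\otimes q\otimes r\otimes s)=\langle\Pi_ip,\Pi_iq\rangle\;r\otimes P_i^\perp s .$$

**Lemma 9.** *For $z\in\operatorname{supp}\mathcal P$, viewing $H_{2k}$ as an $n^k\times n^k$ matrix,*
$$\mathbb E[2yx\mid z]=v,\qquad\frac{2a_i}{\gamma_{2k}}\,\mathbb E\big[y\operatorname{tr}(\Pi_iH_{2k}(x))\mid z\big]=|w_i|,$$
$$\frac{2a_i}{\gamma_{2k+4}}\,\mathbb E\big[y^2\mathcal J_iH_{2k+5}(x)\mid z\big]=|w_i|^{-3}\,w_i^4\otimes P_i^\perp v=:\tau_i(z).$$
*The first identity holds for every $z\in\mathbb R^M$.*

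*Proof.* The first identity follows from (4). The second follows from (2), (4) and (5).

For the third, let $m=2k+4$. The tensor $H_{m+1}$ is odd and the noise is independent and centered. Only the odd part of $f_z^2$ therefore contributes, and by (4) this part is $\frac12e_z(x)\,v^\top x$. Equations (2) and (3) give
$$2\,\mathbb E[y^2H_{m+1}\mid z]=\sum_ja_j\Big(\gamma_{m+2}\frac{w_j^\top v}{|w_j|^{m+1}}\,w_j^{m+1}+\frac{\gamma_m}{|w_j|^{m-1}}\sum_{s=1}^{m+1}\mathrm{ins}_s(v,w_j^m)\Big).$$

In each term, $v$ occupies at most one slot. At least one of the first two groups therefore equals $w_j^k$. By (5), $\mathcal J_i$ kills every term with $j\ne i$.

For $j=i$, the projector $P_i^\perp$ kills every term except the one with $v$ in the last slot. That term contributes $a_i\gamma_m|w_i|^{1-m+2k}\,w_i^4\otimes P_i^\perp v$, and $1-m+2k=-3$. ∎

*Proof of Theorem 8.* Apply Theorem 6. By (R1), $\sigma_{\min}(P_i^\perp L)\ge1/B$. Hence $P_i^\perp P_0$ is gapped, and
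$$(P_i^\perp P_0)^\dagger P_i^\perp v=v. \tag{7}$$
Once $P_0$ is estimable, we can thus replace $P_i^\perp v$ by $v$ in any estimable moment.

**Alignment from two examples.** The two examples are independent given $z$. By Lemma 9, the moments
$$\mathbb E\,vv^\top,\qquad\mathbb E|w_i|^2,\qquad\mathbb E[\tau_i(z)\otimes v]$$
are estimable. The first is gapped with range $V_0$ by Lemma 4(1), which gives $P_0$.

Apply (7) to the third moment and contract two copies of $w_i$. This gives $\mathbb E[|w_i|^{-1}w_i^2\otimes v^2]$, and hence the quadratic form
$$q_i(Y)=\mathbb E\big[|w_i|^{-1}|w_i\wedge Yv|^2\big]+\|Y-YP_0\|^2$$
on $n\times n$ matrices. This form vanishes at $Y_i$. By Lemma 4(2) and the identity $YP_0-cY_i=(YL-c\Theta_i)L^\dagger$,
$$q_i(Y)\gtrsim\min_c\|YL-c\Theta_i\|^2+\|Y-YP_0\|^2\gtrsim\min_c\|Y-cY_i\|^2 .$$
So $q_i$ is gapped with kernel $\mathbb RY_i$. We obtain $Z_i=s_iY_i/\|Y_i\|$ for an unknown sign $s_i$. The scale is given by
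$$\|Y_i\|^2=\mathbb E|w_i|^2\big/\,\mathbb E|Z_iv|^2,$$
where both expectations are estimable and $\gtrsim1$. Thus $s_iY_i$ is estimable.

**Alignment from one example.** Now we use only the moments $\Omega_i=\mathbb E\,\tau_i(z)$. With $u=(1,\dots,1)^\top$, nonnegativity gives $u^\top z\ge1/B$ on the support. We proceed in three steps.

*Step 1: the space $V_0$.* Regard $\Omega_i$ as an $n^4\times n$ matrix. Its row space lies in the $M$-dimensional space $P_i^\perp V_0$. To its first four slots apply the map
$$p\otimes q\otimes r\otimes s\mapsto\langle p,q\rangle\,(u^\top\Theta_i^\dagger r)\,\Theta_i^\dagger s,$$
which has norm $\lesssim1$. The result is
$$\mathbb E\big[|w_i|^{-1}(u^\top z)\,zz^\top\big](P_i^\perp L)^\top .$$
By Lemma 4(1), its $M$-th singular value is $\gtrsim1$. So $\Omega_i$ is gapped with row space $P_i^\perp V_0$. Adding the projector onto this space to $P_i$ shows that $P_{V_0+V_i}$ is estimable.

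The quadratic form
$$p\mapsto\operatorname{dist}(p,V_0+V_1)^2+\operatorname{dist}(p,V_0+V_2)^2$$
is now estimable, and it vanishes on $V_0$. Suppose both distances are at most $t$, and write
$$p=L\alpha+\Theta_1\beta+r=L\alpha'+\Theta_2\beta'+r',\qquad|r|,|r'|\le t .$$
Condition (R1) gives $|\beta|\le2Bt$, so $\operatorname{dist}(p,V_0)\le(2B^2+1)t$. The form is therefore gapped with kernel $V_0$, and $P_0$ is estimable.

*Step 2: the lines $\mathbb RY_i$.* By (7), the linear map
$$\Psi_i(Y)=\mathbb E\big[|w_i|^{-3}(w_i\wedge Yv)\otimes w_i^3\big]$$
is estimable. It vanishes at $Y_i$ and satisfies $\Psi_i(Y)=\Psi_i(YP_0)$.

Let $Y=YP_0$ with $Y\perp Y_i$. Apply to $\Psi_i(Y)$ the functional
$$t\otimes p\otimes q\otimes r\mapsto(u^\top\Theta_i^\dagger r)\,\langle t,\;p\wedge YL\Theta_i^\dagger q\rangle,$$
which has norm $\lesssim\|Y\|$. Together with Lemma 4(2), this gives
$$\|Y\|\,\|\Psi_i(Y)\|\gtrsim\mathbb E\big[|w_i|^{-3}(u^\top z)\,|w_i\wedge Yv|^2\big]\gtrsim\min_c\|YL-c\Theta_i\|^2\gtrsim\|Y\|^2 .$$
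Hence $Y\mapsto(\Psi_i(Y),Y-YP_0)$ is gapped with kernel $\mathbb RY_i$. We obtain $Z_i=\pm Y_i/\|Y_i\|$.

*Step 3: scales and signs.* Solve $\sum_it_iZ_i=P_0$ for $t\in\mathbb R^h$. Multiplying on the right by $L$ and using (R3) shows that $t\mapsto\sum_it_iZ_i$ is injective and gapped. Since $\sum_ia_iY_i=P_0$, the unique solution satisfies $t_iZ_i=a_iY_i$. So $Y_i$ itself is estimable, and we take $s_i=1$.

**The student.** In both cases we have estimates $\hat Y_i$ of $s_iY_i$, and a rank-$M$ orthogonal projector $\hat P_0$ that estimates $P_0$. Let the columns of $O$ be an orthonormal basis for the range of $\hat P_0$. Set
$$\hat\Theta_i=\hat Y_iO,\qquad F=O^\top L .$$
Then $\hat\Theta_iF=\hat Y_i\hat P_0L$ is within $\lesssim\eta$ of $s_i\Theta_i$. Also $OF$ is within $\lesssim\eta$ of $L$, so $\sigma_{\min}(F)\ge1/(2B)$ for small $\eta$. Choosing a sufficiently small $\eta\gtrsim\varepsilon$ proves part 1 with the stated cost.

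For part 2, note that $\psi(t)-\psi(st)=(t-st)/2$ for $s=\pm1$. Hence
$$f_z(x)=\sum_ia_i\psi(x^\top s_iY_iv)+x^\top Y_*v,\qquad Y_*=\tfrac12\Big(P_0-\sum_ia_is_iY_i\Big).$$
The matrix $Y_*$ is estimable, and it is zero in case (b). In case (a), two further neurons implement the last term, since $t=\psi(t)-\psi(-t)$. As $\psi$ is 1-Lipschitz, the student's error is $\lesssim\eta|z||x|$. This proves part 2.

For part 3, Lemma 9 gives $\mathbb E\hat z=O^\top v=Fz$. By Cauchy–Schwarz,
$$\mathbb E|\hat z-Fz|^2\le\frac4N\,\mathbb E\big[y^2|O^\top x|^2\big]\le\frac4N(\mathbb Ey^4)^{1/2}(M^2+2M)^{1/2}.\qquad∎$$

### A.5 Linear identification at any depth

Let $f_z(x)=g_z(W(z)x)$, with $g_z$ jointly measurable in $z$ and its argument. Write $\Theta=[\Theta_1\cdots\Theta_h]$, let $V$ be its range, and let $U_z=\mathrm{span}(w_1,\dots,w_h)$.

Regard $T_m(z)=\mathbb E_x[f_z(x)H_m(x)]$ as an $n\times n^{m-1}$ matrix, and put
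$$\Gamma(z)=\sum_{m=1}^kT_m(z)T_m(z)^\top .$$
Since $f_z$ depends only on $P_{U_z}x$, the range of $\Gamma(z)$ lies in $U_z$. For a fixed task, completeness of the Hermite polynomials shows that this range equals $U_z$ for large $k$, unless $f_z$ is constant along some direction of $U_z$. We assume a quantitative version of this property.

**Theorem 10.** *Suppose $\Theta$ has singular values in $[1/B,B]$ and $\lambda_1\ge\lambda$. Suppose that, for $\mathcal P$-almost every $z$,*
$$|f_z(x)|\le B(1+|x|)\ \text{ for all }x,\qquad\Gamma(z)\succeq P_{U_z}/B .$$
*Define $\mathcal C=\{\Theta(I_h\otimes A)\Theta^\dagger:A\in\mathbb R^{M\times M}\}$.*

1. *From four examples per task, with time and number of tasks $(knB)^{O(k)}(\lambda\varepsilon\delta)^{-O(1)}$, an algorithm returns a space $\hat{\mathcal C}$ such that $\|P_{\hat{\mathcal C}}-P_{\mathcal C}\|_{\rm op}\le\varepsilon$ with probability $1-\delta$.*
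2. *For every $z_0\ne0$, $\{W(z_0)X^\top:X\in\mathcal C\}=\{W(z):z\in\mathbb R^M\}$.*
3. *Suppose also that all tasks share one $B$-Lipschitz head. Let $\hat f_0$ satisfy $|\hat f_0(x)-f_{z_0}(x)|\le\varepsilon(1+|x|)$ for all $x$ and one unit vector $z_0$. On the event in part 1, for every $|z|\le1$ there is $\hat X\in\hat{\mathcal C}$ with*
$$|\hat f_0(\hat X^\top x)-f_z(x)|\lesssim\varepsilon(1+|x|)\quad\text{for all }x .$$

We first recover the algebra
$$\mathcal A=\{\Theta(C\otimes I_M)\Theta^\dagger:C\in\mathbb R^{h\times h}\},$$
whose elements preserve every $U_z$. We then compute the matrices that commute with it.

*Proof.* Flatten $H_m$ in the same way as $T_m$. For two examples of one task, the matrix $yy'\sum_{m=1}^kH_m(x)H_m(x')^\top$ has conditional mean $\Gamma(z)$. With four examples, we may therefore take as raw moments
$$\mathbb E\,\Gamma(z)\qquad\text{and}\qquad K=\mathbb E[\Gamma(z)\otimes\Gamma(z)].$$
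Here $K$ is a positive semidefinite operator on $\mathbb R^n\otimes\mathbb R^n$.

For each $j$ we have $\Gamma(z)\succeq B^{-3}w_jw_j^\top$. By Lemma 4(1), $\mathbb E\,\Gamma(z)$ is gapped with range $V$, so $P_V$ is estimable.

**Step 1: a form that detects $\mathcal A$.** The operator $K$ need not be gapped, so we regularize. For $\theta\in(0,1)$ and $X_V=P_VXP_V$, define
$$q_\theta(X)=\operatorname{tr}\big[\theta(K+\theta I)^{-1}(X_V\otimes I)K(X_V\otimes I)^\top\big]+\|X-X_V\|^2 .$$
We claim that there is $\beta\lesssim1$, independent of $\theta$, such that
$$q_\theta(X)\le\beta\theta\|X\|^2\ \text{ for }X\in\mathcal A,\qquad q_\theta(X)\ge\beta^{-1}\operatorname{dist}(X,\mathcal A)^2\ \text{ for all }X. \tag{8}$$

Let $X\in\mathcal A$. Then $X\Gamma(z)X^\top$ is supported on $U_z$ and has norm $\lesssim\|X\|^2$. It is thus dominated by $\Gamma(z)$ times a factor $\lesssim\|X\|^2$. Consequently $(X\otimes I)K(X\otimes I)^\top$ is dominated by the same multiple of $K$. The first bound follows from $\operatorname{tr}[\theta(K+\theta I)^{-1}K]\le\theta n^2$.

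For the second bound it suffices to treat $X=X_V$. Let $\Lambda_i$ be the $i$-th block of $M$ rows of $\Theta^\dagger$. Put $X_{ij}=\Lambda_iX\Theta_j$, so that $X=\Theta\,(X_{ij})_{i,j}\,\Theta^\dagger$. Define
$$D_i(p\otimes q)=\Lambda_1q\wedge\Lambda_ip .$$
For $p,q\in U_z$, both $\Lambda_1q$ and $\Lambda_ip$ are multiples of $z$. So $D_i$ vanishes on every $U_z\otimes U_z$, and hence $D_i=D_iP_{\ker K}$.

Now use $\theta(K+\theta I)^{-1}\succeq P_{\ker K}$, the lower bound on $\Gamma(z)$, and $\|D_i\|\lesssim1$. For all $i$ and $j$,
$$q_\theta(X)\gtrsim\mathbb E|P_{\ker K}(Xw_j\otimes w_1)|^2\gtrsim\mathbb E|z\wedge X_{ij}z|^2\ge\lambda\min_c\|X_{ij}-cI\|^2 .$$
The elements of $\mathcal A$ are exactly the matrices $X=X_V$ whose blocks are all scalar. Summing over $i$ and $j$ proves (8).

**Step 2: recovering $\mathcal A$.** By the resolvent identity, raw error $\eta\le\theta/2$ changes $q_\theta$ by $\lesssim\eta/\theta$ in operator norm. Choose $\eta\gtrsim\theta^2$ small enough that this change is at most $\theta$.

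By (8) and the min-max principle, the estimated form has $h^2$ eigenvalues at most $(\beta+1)\theta$, and all others at least $1/\beta-\theta$. For small $\theta$, the threshold $1/(2\beta)$ separates the two groups. Let $\hat{\mathcal A}$ be the lower eigenspace.

Each unit $X\in\hat{\mathcal A}$ satisfies $\operatorname{dist}(X,\mathcal A)^2\le\beta(\beta+2)\theta$. The two spaces have equal dimension, so $\|P_{\hat{\mathcal A}}-P_{\mathcal A}\|\lesssim\sqrt\theta$.

**Step 3: recovering $\mathcal C$.** For an orthonormal basis $(X_a)$ of $\mathcal A$, put
$$q'(Y)=\sum_a\|X_aY_V-Y_VX_a\|^2+\|Y-Y_V\|^2 .$$
The first sum depends on the basis only through $P_{\mathcal A}$, and it does so linearly. Hence $q'$ is known to error $\lesssim\sqrt\theta$. It vanishes on $\mathcal C$.

Let $E_{ij}$ be the $h\times h$ matrix units, and let $Y'=\Theta^\dagger Y\Theta$, with blocks $Y'_{ij}$. Expanding $\Theta(E_{ij}\otimes I)\Theta^\dagger$ in the basis $(X_a)$ gives
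$$\|(E_{ij}\otimes I)Y'-Y'(E_{ij}\otimes I)\|^2\lesssim q'(Y).$$
The blocks of this commutator include $Y'_{jj}-Y'_{ii}$ and every $Y'_{jl}$ with $l\ne j$. Therefore $q'(Y)\gtrsim\operatorname{dist}(Y,\mathcal C)^2$. So $q'$ is gapped with kernel $\mathcal C$. Lemma 5, applied with error $\lesssim\sqrt\theta$ and a sufficiently small $\theta\gtrsim\varepsilon^2$, proves part 1.

**Step 4: transport between tasks.** If $X=\Theta(I\otimes A)\Theta^\dagger$, then $X\Theta_i=\Theta_iA$. Hence $W(z_0)X^\top=W(Az_0)$, which proves part 2.

For part 3, take $A=zz_0^\top$. Then $f_z(x)=f_{z_0}(X^\top x)$ and $\|X\|\lesssim1$. The matrix $\hat X=P_{\hat{\mathcal C}}X$ satisfies $\|\hat X\|\lesssim1$ and $\|\hat X-X\|\lesssim\varepsilon$. The claim follows from the triangle inequality, since $f_{z_0}$ has Lipschitz constant $\lesssim1$. ∎

### A.6 Task distributions and teachers that meet the conditions

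A *mask* is a subset $b\subseteq\{1,\dots,M\}$. We write $\mathbb R^b$ for the corresponding coordinate subspace.

**Lemma 11.**

1. *$\lambda_1=0$ if and only if $\operatorname{supp}\mathcal P\subseteq U\cup U'$ for some decomposition $\mathbb R^M=U\oplus U'$ into nonzero subspaces.*
2. *Let $\mathcal P=\sum_bp_b\mathcal P_b$ with all $p_b\ge p$. Suppose the masks have at least two elements, cover all modules, and are connected through overlaps. Assume one of the following:*
   - *(i) Each $\mathcal P_b$ is supported on $\mathbb R^b$, and $z/|z|$ has a density on the unit sphere of $\mathbb R^b$.*
   - *(ii) Each mask has $k+1$ elements, and $\mathcal P_b$ is uniform on the normalized nonzero binary vectors of $\mathbb R^b$.*

   *Let $\kappa$ be the least order-$k$ connectivity of any $\mathcal P_b$ within $\mathbb R^b$. Then $\kappa>0$ and $\lambda_k\ge p\kappa/(9M^{k+2})$.*

The constant $\kappa$ depends only on $k$ and on the laws within the masks.

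*Proof.* We have $\lambda_1=0$ exactly when some non-scalar $A$ has every support point as an eigenvector. Given such an $A$, let $U$ be one real eigenspace and $U'$ a complement containing the others. Conversely, given $U$ and $U'$, let $A$ be the projection onto $U$ along $U'$. This proves part 1.

For part 2, let $S^b$ be the span of $z^k$ over the support of $\mathcal P_b$. We first show that $\kappa>0$. Suppose $z^k$ is $\mathcal P_b$-almost surely an eigenvector of some $A\in\mathrm{End}(S^b)$.

In case (i), one eigenspace contains $z^k$ for a set of directions of positive measure. No nonzero form of degree $k$ vanishes on such a set. So this eigenspace is all of $\mathrm{Sym}^k\mathbb R^b$, which therefore equals $S^b$.

In case (ii), let $\chi_I$ be the indicator tensor of the index tuples whose set of entries is exactly $I$. These tensors are orthogonal, and
$$\mathbf 1_J^k=\sum_{I\subseteq J,\ 1\le|I|\le k}\chi_I .$$
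By Möbius inversion, the tensors $\mathbf 1_J^k$ with $\emptyset\ne J\subsetneq b$ form a basis of $S^b$, and $\mathbf 1_b^k$ has all coefficients $\pm1$ in this basis. So $A$ is scalar.

At order one, the same argument applies in case (i). In case (ii), the codes in the directions $e_m$ and $e_m+e_l$ force $A$ to be scalar. Compactness now gives $\kappa>0$.

Next let $A\in\mathrm{End}(S_k)$ and put $t^2=\mathbb E|z^k\wedge Az^k|^2/(p\kappa)$. Lemma 4(2), applied to the inclusion of $S^b$ in $S_k$, gives scalars $c_b$ with $\|(A-c_bI)|_{S^b}\|\le t$.

Overlapping masks share a unit tensor $e_m^k$, so their scalars differ by at most $2t$. Any two masks are joined by at most $M$ overlaps. There is thus a single $c$ with $|(A-cI)s|\le3Mt$ for every unit vector $s$ in any $S^b$.

The space $S_k$ has an orthonormal basis of at most $M^k$ such vectors. It consists of the normalized symmetrized monomials in case (i), and of the normalized $\chi_I$ in case (ii). Hence $\|A-cI\|^2\le9M^{k+2}t^2$, which bounds the gap at order $k$. The same argument with the basis $(e_m)$ bounds $\lambda_1$. ∎

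**Lemma 12.**

1. *If $[\Theta_1\cdots\Theta_h]$ has singular values in $[1/\beta,\beta]$, then (R1)–(R3) hold with $k=1$ and $B=3\beta^2$.*
2. *Fix $\alpha\in(0,1)$ and $c\ge1$, and let $M\le n^{1-\alpha}$ and $3\le h\le n^c$. Start from any signs $a_i$ and any matrices of operator norm at most one. Form $\Theta_i$ by adding independent $\mathcal N(0,\rho^2/n)$ entries, where $0<\rho\le1$. For large $n$, with probability at least $1-1/n$, the teacher is $(k,B)$-regular with $k=\lceil(c+1)/\alpha\rceil$ and $B=(n/\rho)^{O_{\alpha,c}(1)}$. If $h\le nM$, it also satisfies (R3).*

Part 2 uses the following result of Bhaskara et al. (2024, Theorems 1.3 and 5.1). It is used nowhere else in the paper.

> For fixed $k$ there are $c_0,C_0>0$ with the following property. Let $\Phi$ be an orthogonal projector on $\mathrm{Sym}^k\mathbb R^n$ of at least half the full rank, and let $M\le c_0n$. Let $A$ be a fixed $n\times M$ matrix of operator norm at most one, plus independent $\mathcal N(0,r^2)$ entries with $0<r\le1$. Then, with probability $1-e^{-\Omega(n)}$, we have $\|\Phi A^{\otimes k}t\|\ge(r/n)^{C_0}\|t\|$ for all $t\in\mathrm{Sym}^k\mathbb R^M$.

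*Proof of Lemma 12.* Put $L_{ij}=\sum_{l\ne i,j}a_l\Theta_l$. This sum is nonempty because $h\ge3$. A block column operation shows that
$$\sigma_{\min}[\,L\ \Theta_i\ \Theta_j\,]\ge\tfrac13\,\sigma_{\min}[\,L_{ij}\ \Theta_i\ \Theta_j\,].$$

In part 1 the right side is at least $1/(3\beta)$, which gives (R1). Conditions (R2) and (R3) follow from $|\sum_i\Theta_iu_i|^2\ge\beta^{-2}\sum_i|u_i|^2$.

In part 2, all $\|\Theta_i\|_{\rm op}\le4$ except with probability $he^{-\Omega(n)}$. Consider any matrix with no more columns than rows whose entries are independent Gaussians of variance at least $\rho^2/n$. A given column lies within distance $t$ of the span of the others with probability at most $t\sqrt n/\rho$. If no column does, the least singular value is at least $t$ divided by the square root of the number of columns.

Apply this to each $[\,L_{ij}\ \Theta_i\ \Theta_j\,]$. If $h\le nM$, apply it also to the matrix whose columns are the vectorized $\Theta_i$. A union bound gives (R1) and (R3).

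For (R2), fix $i$ and condition on the other neurons. The space $\sum_{j\ne i}\mathrm{Sym}^kV_j$ has dimension at most $hM^k\le n^{k-1}$. For large $n$, this is less than half the dimension of $\mathrm{Sym}^k\mathbb R^n$. Let $\Phi$ project onto its orthogonal complement. Writing $t_i=\Theta_i^{\otimes k}t$, the quoted result gives
$$\Big\|\sum_jt_j\Big\|\ge\|\Phi t_i\|\ge(\rho/n^{3/2})^{C_0}\|t\|\ge4^{-k}(\rho/n^{3/2})^{C_0}\|t_i\| .$$
A union bound over $i$ completes the proof. ∎
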